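\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\paradot#1{\vspace{1ex}\noindent{\bf #1.}}
\def\paranodot#1{\vspace{1ex}\noindent{\bf #1}}
\def\qed{\hspace*{\fill}$\Box$\par\vspace{1ex}}
\def\M{{\cal M}}\def\X{{\cal X}}\def\Y{{\cal Y}}\def\A{{\cal A}}
\def\E{{\bf E}}\def\eps{\varepsilon}

\begin{document}

\title{\sc Pareto Optimality of Universal Bayesian\\
Sequence Prediction for Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Over any finite number of steps, no predictor can improve on a
Bayes mixture in one environment of its class without doing worse in another.
We ask whether this remains true for the total loss on the infinite sequence.
For a bounded loss, it holds for all countable classes and all weights if and
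only if the loss is mixable. For the number of errors in deterministic
environments, it holds for all classes with given weights if and only if
$\liminf\sqrt m\,T(m)=0$, where $T(m)$ is the sum of the weights not exceeding
$2^{-m}$. Solomonoff's predictor behaves in the opposite way. It is
Pareto-optimal for the number of errors and for every loss with finitely many
actions, but not for logarithmic or square loss, whatever the universal
machine. In fact, for every universal machine there is another one whose
normalized prior has strictly smaller total relative entropy in every
computable environment. The proof constructs two enumerable semimeasures whose
difference is a measure singular to all computable measures.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Bayes mixtures; Solomonoff induction; admissibility; infinite horizon;
mixability; choice of universal machine; enumerable semimeasures.
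\end{quote}

\newpage\tableofcontents\newpage

\section{Introduction}\label{secInt}

There is little reason to use a predictor if another one does at least as well
whatever the truth is, and sometimes better. Predictors based on a Bayes
mixture $\xi=\sum_\nu w_\nu\nu$ pass this test over any fixed number $n$ of
steps. Hutter \cite[Thm.6]{Hut03} proves this by averaging: a rival that
improved on $\xi$ in all environments $\nu$ would also improve on the
$w$-average loss, which $\xi$ minimizes.

The best-known guarantees of universal prediction, however, concern
$n=\infty$. In each environment the total relative entropy and the total
squared distance are finite, and in a deterministic environment so is the
total number of errors \cite{Sol78,Hut03}. {\em Are these totals
Pareto-optimal?} Averaging does not answer this, since the average of the
totals may be infinite.

A small example shows what can happen. Toss a fair coin until the zeros
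outnumber the ones, and continue with zeros forever. This is a Bayes mixture
of countably many deterministic environments. While the coin is being tossed,
it is Bayes-optimal to predict 1. But predicting 0 makes exactly one error
fewer in {\em every} environment. We will see that the tie in this example is
inessential. Our answers are as follows.

\begin{center}
\begin{tabular}{|l|c|c|}\hline
Pareto-optimal for $n=\infty$? & log or square loss & number of errors\\\hline
countable mixture of measures & always & not always\\\hline
Solomonoff's predictor & for no universal machine
 & for every universal machine\\\hline
\end{tabular}
\end{center}

\paranodot{Section \ref{secSetup}} introduces the predictors and defines
Pareto optimality for infinite horizon.

\paranodot{Section \ref{secLoss}} determines the bounded losses for which all
Bayes mixtures remain Pareto-optimal. They are exactly the mixable losses
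known from prediction with expert advice (Theorem \ref{thMix}). For any other
loss, a Bayes predictor can be beaten by an arbitrary margin in all
environments at once.

\paranodot{Section \ref{secWeights}} determines the weights that guarantee
Pareto optimality for the number of errors in deterministic environments
(Theorem \ref{thTail}). The threshold lies at a square root of the code length
$\log_2w_\nu^{-1}$. For probabilistic environments no infinite sequence of
weights gives such a guarantee.

\paranodot{Section \ref{secSol}} contains the main results, which concern
Solomonoff's predictor. The weights $2^{-K}$ fail the criterion of Section
\ref{secWeights}, and yet the predictor is Pareto-optimal whenever there are
finitely many actions (Theorem \ref{thFin}). For logarithmic and square loss
it is beaten in every computable environment (Theorem \ref{thNo}). For
logarithmic loss it suffices to exchange two weights. Hence no universal
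machine is Pareto-optimal, even among universal machines.

\paranodot{Section \ref{secMisc}} compares the results with earlier work and
lists what is left open.

\paranodot{Section \ref{secSum}} gives a summary.

\vspace{1ex}
For background on enumerable semimeasures see \cite{ZL70,LV08,WSH11}. Our
proofs borrow the link between mixability and an exponential moment condition
\cite{Erv15}, and the ``fireworks'' method of computability theory
\cite{RS13}. Section \ref{secRel} gives details.

\section{Setup}\label{secSetup}

We largely keep the notation of \cite{Hut03}. Section \ref{secPred} recalls
mixtures and losses, Section \ref{secDef} defines the optimality notion, and
Section \ref{secUni} recalls Solomonoff's predictor.

\subsection{Mixtures, Predictors, and Losses}\label{secPred}

The alphabet is $\X=\{0,...,N-1\}$ with $N\geq2$. We write
$x_{1:n}=x_1...x_n$, $x_{<t}=x_{1:t-1}$, $|x|$ for the length of $x$, and
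$\epsilon$ for the empty string. An {\em environment} is a probability measure
$\nu$ on $\X^\infty$, with expectation $\E_\nu$, and $\nu(x)$ is the
probability of the prefix $x$. A deterministic environment is identified with
the sequence it generates. A {\em Bayes mixture} over a countable class $\M$
of environments is $\xi=\sum_{\nu\in\M}w_\nu\nu$, with positive weights that
sum to 1.

An action $y\in\Y$ costs $\ell_{ay}$ if the next symbol is $a$. A {\em
predictor} is any function $\Lambda:\X^*\to\Y$, computable or not. The Bayes
predictor $\Lambda_\xi$ chooses after history $x$ an action minimizing
$\sum_a\xi(a|x)\ell_{ay}$. All our results hold for every way of breaking
ties. We call a loss {\em bounded} if its set of loss vectors
$\A:=\{(\ell_{ay})_{a\in\X}:y\in\Y\}$ is compact, and in general arguments we
scale it so that $\A\subseteq[0,1]^N$.

For the {\em error loss}, $\Y=\X$ and a wrong guess costs 1. We then write
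$\Theta$ for $\Lambda$. Each error of $\Theta_\xi$ occurs on a symbol of
conditional $\xi$-probability at most $\frac12$, so in a deterministic
environment $\nu\in\M$
\begin{equation}\label{eqHalf}
 \Theta_\xi\mbox{ makes at most }\log_2w_\nu^{-1}\mbox{ errors.}
\end{equation}
For the {\em logarithmic loss} $-\ln y_a$ and the {\em square loss}
$\|{\bf 1}_a-y\|^2$, where ${\bf 1}_a$ is the $a$-th unit vector, the actions
are probability vectors. A predictor is then given by conditional
probabilities $\rho(\cdot|x)$. Up to terms independent of $\rho$, its expected
losses are
\[
 D_n(\nu,\rho):=\E_\nu\ln\frac{\nu(x_{1:n})}{\rho(x_{1:n})},\qquad
 S_n(\nu,\rho):=\sum_{t=1}^n
 \E_\nu\|\nu(\cdot|x_{<t})-\rho(\cdot|x_{<t})\|^2 .
\]
Both are nondecreasing in $n$. If $\rho\geq w_\nu\nu$, then
$S_\infty\leq D_\infty\leq\ln w_\nu^{-1}$ \cite[Thm.1]{Hut03}.

\subsection{Pareto Optimality for Infinite Horizon}\label{secDef}

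The {\em deficit} of a rival $\Lambda$ against $\Lambda_\xi$, and its
expectation, are
\[
 Z_n=Z(x_{1:n}):=\sum_{t=1}^n
 \big(\ell_{x_t\Lambda(x_{<t})}-\ell_{x_t\Lambda_\xi(x_{<t})}\big),
 \qquad \Delta_{n\nu}:=\E_\nu Z_n .
\]

\begin{definition}[Pareto Optimality for Infinite Horizon]\label{defPar}
$\Lambda$ {\em dominates} $\Lambda_\xi$ on $\M$ if
$\limsup_n\Delta_{n\nu}\leq0$ for all $\nu\in\M$, strictly for at least one.
It {\em beats $\Lambda_\xi$ by $\gamma>0$} if
$\limsup_n\Delta_{n\nu}\leq-\gamma$ for all $\nu\in\M$. We call $\Lambda_\xi$
{\em Pareto-optimal} if no predictor dominates it. We call it {\em uniquely
Pareto-optimal} if $\liminf_n\Delta_{n\nu}\leq0$ for all $\nu\in\M$ implies
that $Z_n=0$ for all $n$, almost surely in every $\nu\in\M$.
\end{definition}

When the total losses are finite, Pareto optimality in this sense is
\cite[Def.5]{Hut03} applied to the totals. Our positive results all establish
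unique Pareto optimality, and in our negative results $\Delta_{n\nu}$
converges. So the choice between $\limsup$ and $\liminf$ does not affect them.

\subsection{Universal Mixtures}\label{secUni}

A {\em semimeasure} is a function $\nu:\X^*\to[0,1]$ with
$\nu(x)\geq\nu^\Sigma(x):=\sum_a\nu(xa)$. It is {\em enumerable} if it can be
computably approximated from below. Let $\nu_1,\nu_2,...$ be an effective list
of all enumerable semimeasures in which, as in the usual lists, each occurs
infinitely often. A {\em universal mixture} is $\xi=\sum_iw_i\nu_i$ with
enumerable weights $w_i>0$ and $\sum_iw_i\leq1$. The standard choice is
$w_i=2^{-K(i)}$, where $K$ is prefix complexity on a universal machine. On
nonempty strings, the output distribution of a universal monotone machine
(universal by adjunction) has the same form, with $w_i=2^{-|I(i)|}$ and $I(i)$
the code word that calls the $i$-th machine \cite[Lem.10]{WSH11}.

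Solomonoff's predictor is the normalization
\[
 \hat\xi(a|x):=\xi(xa)/\xi^\Sigma(x).
\]
It defines a probability measure $\hat\xi\geq\xi$, so $D_\infty(\mu,\hat\xi)$
and $S_\infty(\mu,\hat\xi)$ are finite for every computable environment $\mu$.
Normalizing does not change the minimizing action, hence
$\Lambda_\xi=\Lambda_{\hat\xi}$.

\section{The Role of the Loss Function}\label{secLoss}

Section \ref{secMixSt} characterizes the losses for which every Bayes mixture
is Pareto-optimal. Section \ref{secCen} puts mixability into the form we need,
and Section \ref{secMixPf} gives the proof.

\subsection{Mixable Losses}\label{secMixSt}

A bounded loss is {\em $\eta$-mixable} \cite{Vov98} if for all $u,v\in\A$ and
$\eps\in[0,1]$ there is an $h\in\A$ with
\begin{equation}\label{eqMix}
 e^{-\eta h_a}\;\geq\;(1-\eps)e^{-\eta u_a}+\eps e^{-\eta v_a}
 \quad\mbox{for all }a\in\X .
\end{equation}
It is {\em mixable} if this holds for some $\eta>0$. The square loss is
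mixable, and the error loss is not.

\begin{theorem}[Mixability and Pareto Optimality]\label{thMix}
Let $\ell$ be a bounded loss.
\begin{itemize}
\item[$(i)$] If $\ell$ is mixable, then $\Lambda_\xi$ is uniquely
Pareto-optimal on $\M$ for every countable class $\M$ and every Bayes mixture
$\xi$ over $\M$. The same holds for the logarithmic loss.
\item[$(ii)$] If $\ell$ is not mixable, then for every $\gamma>0$ there is a
Bayes mixture $\xi$ over a countable class of deterministic environments on
which $\Lambda_\xi$ is beaten by $\gamma$.
\end{itemize}
\end{theorem}

A rival can be viewed as a gambler who bets against $\Lambda_\xi$ on credit
and stops when he is ahead. If the loss is mixable, every bet carries an
expected cost at least proportional to its variance, and he may never recover.
Otherwise he can find bets close enough to fair to recover from any debt.

\subsection{An Exponential Moment Condition}\label{secCen}

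For a probability vector $p$, call $u\in\A$ {\em $p$-optimal} if it minimizes
$p\cdot u$. Call $p$ {\em regular} if all $p_a>0$ and there is only one
$p$-optimal vector. Consider the condition
\begin{equation}\label{eqCen}
 \sum_ap_ae^{\eta(u_a-v_a)}\;\leq\;1
 \quad\mbox{for all $p$-optimal $u$ and all $v\in\A$.}
\end{equation}
Its relation to mixability is known \cite{Erv15}. We include a proof because
we need the restriction to regular $p$, which will rule out ties.

\begin{lemma}[Exponential Moments]\label{lemCen}
If a bounded loss is $\eta$-mixable, then (\ref{eqCen}) holds for all $p$. If
(\ref{eqCen}) holds for all regular $p$, then the loss is $\eta$-mixable.
\end{lemma}

\paradot{Proof}
Let $u$ be $p$-optimal and take $h$ from (\ref{eqMix}). Then
\[
 \sum_ap_a\ln\big(1-\eps+\eps e^{\eta(u_a-v_a)}\big)
 \;\leq\;\eta\,p\cdot(u-h)\;\leq\;0 .
\]
Dividing by $\eps$ and letting $\eps\to0$ gives (\ref{eqCen}).

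For the converse, consider the concave function $H(p):=\min_{u\in\A}p\cdot u$
on $\mathbb R^N$. Its supergradients at $p$ form the convex hull of the
$p$-optimal vectors. Every supergradient of a finite concave function at $p$
is a convex combination of limits of gradients at points $p_k\to p$
\cite[Thm.25.6]{Roc70}. If $p$ is a positive probability vector, the $p_k$ can
be normalized, by homogeneity of $H$, and are then eventually regular. The sum
in (\ref{eqCen}) is continuous in $(p,u)$ and convex in $u$. Hence
(\ref{eqCen}) holds for all positive $p$. If $u$ and $v$ are both $p$-optimal,
the equality case of Jensen's inequality now gives $u=v$. So all positive $p$
are regular.

Write the right-hand side of (\ref{eqMix}) as $e^{-\eta g_a}$. Averaging two
instances of (\ref{eqCen}) and applying Jensen's inequality gives
$H(p)\leq p\cdot g$ for all positive $p$. For small $\delta>0$, let
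$(p^\delta,h^\delta)$ be a saddle point of $p\cdot(h-g)$, maximized over the
probability vectors with all $p_a\geq\delta$ and minimized over the convex
hull of $\A$. The value of this game is at most 0, so
$p\cdot(h^\delta-g)\leq0$ for all these $p$. Since $p^\delta$ is regular,
$h^\delta\in\A$. Any limit point $h\in\A$ for $\delta\to0$ satisfies
$h\leq g$, which is (\ref{eqMix}). \qed

\subsection{Proof of Theorem \ref{thMix}}\label{secMixPf}

$(i)$ By (\ref{eqCen}) with $p=\xi(\cdot|x)$, the process $e^{-\eta Z_n}$ is a
nonnegative $\xi$-supermartingale starting at 1. For the logarithmic loss this
holds with $\eta=1$, since $e^{-Z_n}=\rho(x_{1:n})/\xi(x_{1:n})$. So $Z_n$
converges $\xi$-almost surely to some $Z_\infty\in(-\infty,\infty]$. By the
maximal inequality, $Y:=\sup_{n\geq0}(-Z_n)$ satisfies
$\xi[Y\geq y]\leq e^{-\eta y}$. Thus $Y$ is integrable under $\xi$, and hence
under every $\nu\in\M$.

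Assume that $\liminf_n\Delta_{n\nu}\leq0$ for all $\nu$. Since $Z_n\geq-Y$,
Fatou's lemma gives $\E_\nu Z_\infty\leq0$. Summing with the weights $w_\nu$
gives $\E_\xi Z_\infty\leq0$. Therefore
\[
 1\;\geq\;\E_\xi e^{-\eta Z_\infty}\;\geq\;e^{-\eta\E_\xi Z_\infty}\;\geq\;1,
\]
which forces $Z_\infty=0$ almost surely. It follows that
$e^{-\eta Z_n}\geq\E_\xi[e^{-\eta Z_\infty}|x_{1:n}]=1$. The left-hand side
has expectation at most 1, so $Z_n=0$ almost surely.

$(ii)$ We generate a random string in rounds and keep a counter $Z$, initially
0. A round that starts with $Z>-\gamma$ sets $d:=Z+\gamma+1$. By Lemma
\ref{lemCen} there are a regular $p$, its optimal vector $u$, and a $v\in\A$
that violate (\ref{eqCen}) for $\eta=1/d$. Draw symbols $a$ independently from
$p$, and add $v_a-u_a$ to $Z$ each time. The round is {\em won} when
$Z\leq-\gamma$, and {\em lost} when $Z$ has risen by at least $d$. After a
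lost round the next one starts. After a won round we stop.

The increments lie in $[-1,1]$ and $u\neq v$, so a round ends almost surely.
The change $C$ of the counter within the round is always at least $-d$, and
$e^{-C/d}$ is a bounded submartingale. If $q$ is the probability of winning,
optional stopping gives $1\leq qe+(1-q)/e$, that is, $q\geq1/(e+1)$. Hence
some round is won almost surely.

The strings $z$ at which we stop form a prefix-free set of total probability
1. Let $\M$ consist of the sequences $z0^\infty$, weighted by the
probabilities of the $z$. Before the stop, $\xi(\cdot|x)$ is the vector $p$ of
the current round, so $\Lambda_\xi$ uses the loss vector $u$. Let $\Lambda$
use $v$ before the stop and copy $\Lambda_\xi$ afterwards. Its deficit is the
counter, which ends at or below $-\gamma$ in every environment. \qed

\section{The Role of the Weights}\label{secWeights}

For a loss that is not mixable, one may hope to secure Pareto optimality by a
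good choice of weights. Section \ref{secTailSt} says exactly when this works
for the error loss. The proof is in Section \ref{secTailPf}.

\subsection{A Square Root Threshold}\label{secTailSt}

\begin{theorem}[Weights and Pareto Optimality]\label{thTail}
Consider the error loss. Let $w_1,w_2,...$ be an infinite sequence of positive
weights with sum 1, and let $T(m):=\sum_{i:\,w_i\leq2^{-m}}w_i$.
\begin{itemize}
\item[$(i)$] If $\liminf_m\sqrt m\,T(m)=0$, then $\Theta_\xi$ is uniquely
Pareto-optimal on every class of deterministic environments with these
weights.
\item[$(ii)$] Otherwise there is a class of deterministic environments with
these weights on which $\Theta_\xi$ is dominated.
\item[$(iii)$] In either case, for every $\gamma>0$ there is a class of
product measures with these weights on which the constant prediction 0 beats
$\Theta_\xi$ by $\gamma$.
\end{itemize}
\end{theorem}

In view of (\ref{eqHalf}), the averaging argument extends to $n=\infty$ on
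deterministic classes if the entropy $\sum_iw_i\log_2w_i^{-1}$ is finite. Part
$(i)$ shows that $\sum_iw_i(\log_2w_i^{-1})^{1/2}<\infty$ already suffices.
For example, $w_i\propto1/(i\ln^\alpha(i+1))$ with $\alpha>1$ has $T(m)$ of
order $m^{1-\alpha}$. Its entropy is finite only for $\alpha>2$, whereas
Pareto optimality is guaranteed exactly for $\alpha>\frac32$.

Weights proportional to $2^{-K(i)}$ fall under $(ii)$. They are bounded below
by a multiple of the example with $\alpha=\frac54$, and fewer than $2^m$ of
them exceed $2^{-m}$. So $T(m)$ is at least of order $m^{-1/4}$.

\subsection{Proof of Theorem \ref{thTail}}\label{secTailPf}

A simple symmetric random walk started at 1 stays positive for $2m$ steps with
probability $\binom{2m}m4^{-m}$, which lies between $1/(2\sqrt m)$ and
$1/\sqrt m$.

$(i)$ Suppose that $\Theta$ disagrees with $\Theta_\xi$ after some history $x$
with $\xi(x)>0$, and that $\liminf_nZ_n\leq0$ in every environment. Take a
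shortest such $x$, and append $\Theta_\xi(x)$ to obtain $z$. Then $\xi(z)>0$
and $Z(z)=1$. Under $\xi(\cdot|z)$ the deficit moves by $0$ or $\pm1$, and it
reaches 0 with probability 1.

Since $\Theta_\xi$ predicts a most probable symbol, a jump up is at every step
at least as probable as a jump down. So the sequence of jumps can be coupled
to stay at or above a simple symmetric random walk. With probability at least
$1/(2\sqrt m)$, more than $2m$ jumps are needed to reach 0. More than $m$ of
them then go down, and each of those is an error of $\Theta_\xi$. By
(\ref{eqHalf}) the environment has weight at most $2^{-m}$. Hence
$T(m)\geq\xi(z)/(2\sqrt m)$ for all $m$, contrary to the assumption.

$(ii)$ Now $T(m)\geq c/\sqrt m$ for some $c>0$ and all $m\geq1$. We build the
example of the introduction out of the given weights, with a slight bias to
avoid ties. Let $P$ be the product measure on binary sequences with
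$P(1|x_{<t})=\frac12(1+2^{-t})$. Then $4^{-|x|}\leq P(x)\leq e\,2^{-|x|}$. Let
$V$ be the set of binary strings in which the zeros outnumber the ones for the
first time at the last symbol. By comparison with the fair coin,
$\sum_{z\in V}P(z)=1$, and there is a constant $C$ with
\[
 \sum_{z\in V,\,|z|\geq j}P(z)\;\leq\;C/\sqrt j\qquad\mbox{for all }j\geq1 .
\]
Since $T(r+3j)\geq c/\sqrt{(r+3)j}$, we can choose an integer $r$ with
\begin{equation}\label{eqSupply}
 T(r+3j)\;>\;2^{1-r}C/\sqrt j\qquad\mbox{for all }j\geq1 .
\end{equation}

Go through $V$ in order of nondecreasing length. Call a weight {\em small for
$z$} if it is at most $2^{-r-3|z|}$. Assign to $z$ unused weights that are
small for it, largest first, until their sum $W_z$ reaches $2^{-r}P(z)$. Then
\begin{equation}\label{eqBin}
 2^{-r}P(z)\;\leq\;W_z\;\leq\;2^{-r}P(z)(1+2^{-|z|}).
\end{equation}
This procedure cannot fail. Suppose that the remaining small weights do not
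suffice for $z$. Let $z'$ be the last string up to $z$ at whose turn no weight
small for it had yet been used; the first string has this property. From $z'$
onwards, the weights are taken in decreasing order and none is skipped. So all
weights small for $z'$ go to strings of length at least $j:=|z'|$. These
strings receive at most $2^{1-r}C/\sqrt j$ in total, contradicting
(\ref{eqSupply}).

Let the $i$-th environment be $1z1^i0^\infty$ if $w_i$ was assigned to $z$,
and $01^i0^\infty$ if it was never used. Let $x$ be a proper prefix of a
string in $V$, with $|x|=t-1$. By (\ref{eqBin}),
\[
 \xi(1x1)\;\geq\;2^{-r-1}P(x)(1+2^{-t})
 \;>\;2^{-r-1}P(x)(1-2^{-t})(1+2^{-t})\;\geq\;\xi(1x0).
\]
So $\Theta_\xi$ predicts 1 after each such history $1x$. Let $\Theta$ predict
0 there and copy $\Theta_\xi$ elsewhere. It makes one error fewer in each
environment that starts with 1, and the same errors in the others.

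$(iii)$ Divide time into consecutive blocks of lengths $n_1,n_2,...$, and put
$\eps_k:=n_k^{-2/3}$. The environments $\mu_1,\mu_2,...$ emit independent
bits. In block $k$ the probability of 1 is $\frac12-\eps_k$ under $\mu_k$, is
$\frac12+b_k\eps_k$ under $\mu_{k+1}$, and is $\frac12$ under all others. We
choose first $b_k$ and then $n_k$, block by block, keeping all these
probabilities in $(0,1)$.

Take $b_k$ so large that $b_kw_{k+1}\mu_{k+1}(x)>2w_k\mu_k(x)$ for all binary
histories $x$ at the start of block $k$. Then $\Theta_\xi$ predicts 1 as long
as the likelihood ratio of $\mu_{k+1}$ to $\mu_k$, accumulated within the
block, is at least $\frac12$. Under $\mu_k$ this ratio is a martingale
starting at 1. Its final variance $(1+O(\eps_k^2))^{n_k}-1$ tends to 0 as
$n_k\to\infty$. For large $n_k$, Kolmogorov's inequality therefore shows that
$\Theta_\xi$ predicts 1 throughout the block with probability at least
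$\frac12$.

In environment $\mu_k$, the constant prediction 0 thus saves at least
$n_k\eps_k=n_k^{1/3}$ expected errors in block $k$. It loses at most $n_{k-1}$
in block $k-1$ (with $n_0:=0$), and nothing in the other blocks. It remains to
take $n_k^{1/3}\geq n_{k-1}+\gamma$. \qed

\section{Optimality Properties of Solomonoff's Predictor}\label{secSol}

From now on $\xi$ is a universal mixture, and the environments are computable
measures. Since $\xi$ also mixes semimeasures that are not environments, the
previous sections do not apply to it. Section \ref{secFin} proves Pareto
optimality for finitely many actions. Section \ref{secNo} states the failure
for logarithmic and square loss. The construction behind it is given in
Section \ref{secKap}, and the proof in Section \ref{secNoPf}.

\subsection{Finitely Many Actions}\label{secFin}

\begin{theorem}[Pareto Optimality of Solomonoff's Decisions]\label{thFin}
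Let $\xi$ be a universal mixture and let $\Y$ be finite. For every loss
$\ell_{ay}\in[0,1]$, the predictor $\Lambda_\xi$ is uniquely Pareto-optimal on
every class that contains the sequences $x0^\infty$, $x\in\X^*$. In
particular, every predictor other than $\Theta_\xi$ makes more errors than
$\Theta_\xi$ on some computable sequence.
\end{theorem}

For a finite horizon and the error loss, every predictor is Pareto-optimal on
such a class. This is not so for infinite horizon. Consider the predictor that
contradicts $\Theta_\xi$ until it is one error behind, and copies it from then
on. It makes exactly one error more than $\Theta_\xi$ on every computable
sequence, and so is dominated on the class of these sequences. The example
also shows that the theorem cannot be deduced from error bounds that hold up
to a constant.

\paradot{Proof}
For $k\geq1$ let $F_k$ be the set of strings that contain exactly $k$ nonzero
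symbols and end in one of them. It is decidable and prefix-free, so
$\sum_{z\in F_k}\xi(z)\leq1$. Placing the mass $\xi(z)/(k(k+1))$ on the
sequence $z0^\infty$, for all $k$ and all $z\in F_k$, therefore defines an
enumerable semimeasure. It has a weight $c>0$ in $\xi$, so
\begin{equation}\label{eqZeros}
 \xi(z0^n)\;\geq\;\frac{c\,\xi(z)}{k(k+1)}
 \qquad\mbox{for all $z\in F_k$ and $n\geq0$.}
\end{equation}

Let $y^0$ minimize $\ell_{0y}$. After a history $x$, put $p:=\hat\xi(\cdot|x)$
and $r:=\ell_{0\Lambda_\xi(x)}-\ell_{0y^0}\in[0,1]$. Comparing the
$p$-expected losses of $\Lambda_\xi(x)$ and $y^0$ gives $p_0r\leq1-p_0$. Hence
\[
 r\;\leq\;2(1-p_0)\;\leq\;2\ln p_0^{-1}\;\leq\;2\ln\frac{\xi(x)}{\xi(x0)} .
\]
If the next symbol is 0, no rival gains more than $r$. Summing along $z0^n$
and using (\ref{eqZeros}), we get for every rival
\begin{equation}\label{eqRepay}
 Z(z0^n)\;\geq\;Z(z)-2\ln\frac{k(k+1)}c
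 \qquad\mbox{for all $z\in F_k$ and $n\geq0$.}
\end{equation}

Now suppose that $\liminf_nZ(x0^n)\leq0$ for all $x$, but that $Z$ is not
identically 0. Let $\gamma$ be the smallest positive number of the form
$\ell_{ay}-\ell_{ay'}$. After any history at which $\Lambda$ and $\Lambda_\xi$
use different loss vectors, some symbol raises $Z$ by at least $\gamma$. This
is because all $p_a$ are positive and $\Lambda_\xi$ minimizes the $p$-expected
loss. A shortest such history yields a string $z_0$ with $Z(z_0)\geq\gamma$.

Given $z_j$ with $Z(z_j)>0$, the deficit must decrease somewhere along
$z_j0^\infty$. Append zeros up to the first point at which one more zero would
decrease it. The two loss vectors differ there, so we can instead append a
symbol that raises $Z$ by at least $\gamma$. This symbol is nonzero. Call the
result $z_{j+1}$.

If $z_0$ has $k_0$ nonzero symbols, then $z_j\in F_{k_0+j}$ and
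$Z(z_j)\geq(j+1)\gamma$ for all $j\geq1$. For large $j$, (\ref{eqRepay}) keeps
$Z(z_j0^n)$ above a positive constant for all $n$. This is a contradiction.
\qed

\subsection{No Choice of Weights is Optimal}\label{secNo}

The weights $2^{-K(i)}$ give the best bounds up to an additive constant
\cite[Thm.7]{Hut03}. One might expect that a change of weights, or of the
universal machine, can only trade some computable environments against others.
For every finite horizon this is true, because on $\X^n$ the measure $\hat\xi$
is a Bayes mixture of the sequences $x0^\infty$. For the totals it is false.

\begin{theorem}[Every Universal Prior Can Be Improved]\label{thNo}
There are two fixed enumerable semimeasures $\nu^+$ and $\nu^-$ such that the
following holds for every universal mixture $\xi$.
\begin{itemize}
\item[$(i)$] Let $\nu_i=\nu^+$ and $\nu_j=\nu^-$. Let $\xi'$ be the universal
mixture obtained by moving a rational amount $s\in(0,w_i)$ from $w_i$ to
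$w_j$. Then there is a $\gamma>0$ with
\[
 D_\infty(\mu,\hat\xi')\;\leq\;D_\infty(\mu,\hat\xi)-\gamma
 \qquad\mbox{for every computable environment }\mu .
\]
\item[$(ii)$] There are a limit computable predictor $\rho$ and a $\gamma>0$
with
\[
 S_\infty(\mu,\rho)\;\leq\;S_\infty(\mu,\hat\xi)-\gamma
 \qquad\mbox{for every computable environment }\mu .
\]
\end{itemize}
\end{theorem}

Since $\nu^-$ has infinitely many indices, we can choose $j$ with $w_j<w_i$.
If the weights are rational, then $s=w_i-w_j$ simply exchanges the two. For
$w_i=2^{-K(i)}$ this is done by exchanging two outputs of the universal prefix
machine. For a universal monotone machine it is done by exchanging two code
words. In both cases the new machine is universal. Thus {\em for every
universal machine there is another one that predicts strictly better in every
computable environment}, as measured by $D_\infty$.

The margin $\gamma$ is small, but it does not depend on $\mu$. The rivals are
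no harder to compute than $\hat\xi$, which is itself only limit computable.
Normalization is essential for the statement to have content, since the
unnormalized $\xi$ is trivially improved by $\hat\xi$.

\subsection{A Singular Difference of Semimeasures}\label{secKap}

The idea is to remove from $\xi$ some mass that is of no use in any computable
environment. The remainder must still be enumerable. We also want it to have
the same gaps $\xi-\xi^\Sigma$, because these govern the normalization. The
next lemma provides both.

\begin{lemma}[Singular Difference]\label{lemKap}
There are enumerable semimeasures $\nu^+$ and $\nu^-$, a computable $c_0>0$,
and a probability measure $\kappa$ such that
\begin{itemize}
\item[$(a)$] $\nu^+(x)-\nu^-(x)=c_0\kappa(x)$ for all $x$,
\item[$(b)$] $\kappa(a|x)\geq\theta:=\frac1{2N}$ for all $x$ and $a$,
\item[$(c)$] $\kappa$ is singular to every computable probability measure.
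\end{itemize}
\end{lemma}

As in the fireworks method \cite{RS13}, we diagonalize against each $\nu_i$
with many programs, of which at most one gets stuck. The new step is to write
one more program that imitates the stuck one, whichever it is, and to subtract
it.

\paradot{Proof}
{\em Coins and tracks.} Let $\beta_0$ and $\beta_1$ be the distributions on
$\X$ that give probability $\theta$ to each symbol, and an additional
$\frac12$ to the symbol 0 or 1, respectively. For a finite or infinite binary
string $z$, put $\beta_z(x_{1:n}):=\prod_{t\leq n}\beta_{z_t}(x_t)$ if
$n\leq|z|$, and $\beta_z(x_{1:n}):=0$ otherwise. This is a semimeasure, and a
probability measure if $z$ is infinite. It is enumerable from a program that
prints $z$. For $i\geq1$, {\em track $i$} consists of the positions that are
odd multiples of $2^{i-1}$. We write $x^{(i)}$ for the part of $x$ on track
$i$.

{\em Searches.} Given $i$ and $n$, a {\em search} looks for a nonempty binary
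word $b$ and a set $G\subseteq\X^{n+|b|}$ with
\begin{equation}\label{eqSearch}
 \sum_{x\in G}\beta_{0^nb}(x)>1-4^{-i}\qquad\mbox{and}\qquad
 \sum_{x\in\X^m:\;x^{(i)}\notin G}\nu_i(x)>1-4^{-i},
\end{equation}
where $m$ is the position of the $(n+|b|)$-th symbol of track $i$. These
conditions are semi-decidable, so the search ends if a solution exists.

A solution exists if $\nu_i$ is a probability measure. Indeed, take one
infinite binary $z$ for each limiting frequency of ones. By the law of large
numbers, the measures $\beta_{0^nz}$ are concentrated on uncountably many
disjoint sets. So one of them is singular to the marginal of $\nu_i$ on track
$i$. Approximating a separating set by cylinders gives $G$ and a prefix $b$ of
$z$.

{\em One track.} Fix $i$ and let $J:=2^i+1$. Run $J$ searches one after
another. Search $j$ uses $n=n_j$, the number of computation steps that have
elapsed when it starts. If it ends, call its result $(b_j,G_j)$. Alongside, we
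print $J+1$ binary strings.
\begin{itemize}
\item For $1\leq j\leq J$, the string $z_j$ receives a 0 at each step until
search $j$ starts. It then waits. If search $j$ ends, it continues with
$b_j0^\infty$.
\item The string $z_*$ is extended to $0^{n_j}$ whenever a search $j$ starts.
If search $J$ ends, it continues with $b_J0^\infty$.
\end{itemize}
If all searches end, then all $z_j$ are infinite and $z_*=z_J$. If search $j$
starts and never ends, then $z_*=z_j=0^{n_j}$, the earlier strings are
infinite, and the later ones equal $0^\infty$. In both cases $z_*$ equals one
of the $z_j$, and the other $2^i$ strings are infinite. Hence
\[
 \kappa_i\;:=\;2^{-i}\Big(\sum_{j=1}^J\beta_{z_j}-\beta_{z_*}\Big)
\]
is an average of $2^i$ probability measures $\beta_z$. In particular, its
conditional probabilities are at least $\theta$.

{\em All tracks.} Let $\kappa(x):=\prod_i\kappa_i(x^{(i)})$. This is a
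probability measure, and it satisfies $(b)$. Independently for each track $i$,
choose one of its $2^i+2$ labels $1,...,J,*$ uniformly, and let $\zeta_i$ be
the string with that label. Almost surely only finitely many stars are chosen.
Let $B^+$ and $B^-$ be the events that their number is even and odd, and
define
\[
 \nu^\pm(x)\;:=\;\E\Big[1_{B^\pm}\prod_i\beta_{\zeta_i}(x^{(i)})\Big].
\]
For fixed labels the product is a semimeasure, so $\nu^+$ and $\nu^-$ are
semimeasures. A string $x$ meets only finitely many tracks. The probability of
an even number of stars on the remaining tracks is computable, since a star
beyond track $i$ has probability at most $2^{-i}$. So $\nu^\pm(x)$ is,
uniformly in $x$, a finite sum of enumerable terms with computable nonnegative
coefficients. Thus $\nu^+$ and $\nu^-$ are enumerable.

The difference $1_{B^+}-1_{B^-}$ is the product of one factor $-1$ for each
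star. By independence and bounded convergence,
\[
 \nu^+(x)-\nu^-(x)\;=\;\prod_i\frac{2^i}{2^i+2}\,\kappa_i(x^{(i)})
 \;=\;c_0\kappa(x),\qquad c_0:=\prod_{i\geq1}\frac1{1+2^{1-i}}>0 .
\]
This proves $(a)$.

{\em Singularity.} Let $\mu=\nu_i$ be a computable probability measure. Then
all searches on track $i$ end. Consider the event that track $i$ begins with a
string in $G_1\cup...\cup G_J$. By (\ref{eqSearch}) it has $\kappa$-probability
at least $1-4^{-i}$, and $\mu$-probability at most $(2^i+1)4^{-i}$. Since
$\mu$ has arbitrarily large indices $i$, $(c)$ follows. \qed

\subsection{Proof of Theorem \ref{thNo}}\label{secNoPf}

Take $\nu^\pm$ from Lemma \ref{lemKap}, take $i,j,s$ as in part $(i)$, and put
$c:=sc_0$. Then $c\kappa\leq s\nu^+\leq(s/w_i)\xi$. If $\mu$ is computable,
then $\xi$ is at least a constant multiple of $\mu$, and
$\kappa(x_{1:n})/\mu(x_{1:n})\to0$ holds $\mu$-almost surely by singularity.
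Hence
\begin{equation}\label{eqVanish}
 R(x):=\frac{c\kappa(x)}{\xi(x)}\leq\frac s{w_i}<1,\qquad\mbox{and}\qquad
 R(x_{1:n})\to0\quad\mu\mbox{-almost surely.}
\end{equation}

$(i)$ We have $\xi'=\xi-c\kappa$. Since $\kappa$ is a measure, also
$\xi'^\Sigma=\xi^\Sigma-c\kappa$. Therefore
\[
 \frac{\hat\xi'(x_{1:n})}{\hat\xi(x_{1:n})}
 \;=\;\frac{1-R(x_{1:n})}{1-c/\xi^\Sigma(\epsilon)}\;
 \prod_{t=1}^{n-1}
 \frac{1-c\kappa(x_{1:t})/\xi(x_{1:t})}{1-c\kappa(x_{1:t})/\xi^\Sigma(x_{1:t})}
 \;\geq\;\frac{1-R(x_{1:n})}{1-c}.
\]
Here all denominators are positive because $\xi'>0$, and the inequality uses
$\xi^\Sigma\leq\xi$ and $\xi^\Sigma(\epsilon)\leq1$. Taking logarithms and
expectations gives
\[
 D_n(\mu,\hat\xi')-D_n(\mu,\hat\xi)
 \;\leq\;\ln(1-c)-\E_\mu\ln\big(1-R(x_{1:n})\big).
\]
By (\ref{eqVanish}) and bounded convergence, the last term tends to 0. This
proves $(i)$ with $\gamma=-\ln(1-c)$.

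$(ii)$ Put $\pi(x):=c\kappa(x)/\hat\xi(x)\leq R(x)$ and
$\eta:=\frac29\theta^2$. We construct a rival whose deficit in each step is at
most the increase of $\eta\pi^2$. Fix a history $x$, and abbreviate
\[
 \pi:=\pi(x),\qquad p_a:=\hat\xi(a|x),\qquad r_a:=\kappa(a|x)/p_a .
\]
Since $\pi(xa)=\pi r_a\leq1$, Lemma \ref{lemKap}$(b)$ gives
$p_a\geq\theta\pi$. Define
\[
 g_a\;:=\;\eta\pi^2\Big(2(r_a-1)+\frac{(r_a-1)^2}{r_a+1}\Big).
\]
Then $g_a\leq\eta\pi^2(r_a^2-1)$ and $|g_a|\leq3\eta\pi^2|r_a-1|$. We also have
$\sum_ap_a(r_a-1)=0$ and $p_a/(r_a+1)\geq\frac12p_a^2\geq\frac12\theta^2\pi^2$.
Together these give
\[
 p\cdot g\;\geq\;\tfrac12\eta\theta^2\pi^4\sum_a(r_a-1)^2
 \;=\;\tfrac94\eta^2\pi^4\sum_a(r_a-1)^2\;\geq\;\tfrac14\|g\|^2 .
\]
Let $\rho(\cdot|x)$ be the Euclidean projection of $p-\frac12g$ onto the
probability simplex. Projecting does not increase the distance to any
${\bf 1}_a$, so for every symbol $a$
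\[
 \|{\bf 1}_a-\rho(\cdot|x)\|^2-\|{\bf 1}_a-p\|^2
 \;\leq\;g_a-p\cdot g+\tfrac14\|g\|^2
 \;\leq\;\eta\big(\pi(xa)^2-\pi(x)^2\big).
\]
Summing over time and using $\pi(\epsilon)=c$, we obtain
\[
 S_n(\mu,\rho)-S_n(\mu,\hat\xi)\;\leq\;
 \eta\big(\E_\mu\pi(x_{1:n})^2-c^2\big).
\]
By (\ref{eqVanish}) the right-hand side tends to $-\eta c^2$. Finally,
$\rho(\cdot|x)$ is a computable continuous function of finitely many values of
$\xi$, $\nu^+$ and $\nu^-$, so it is limit computable. \qed

\section{Miscellaneous}\label{secMisc}

Section \ref{secRel} relates the results and methods to earlier work. Section
\ref{secOut} describes the questions we have not settled.

\subsection{Relation to Earlier Work}\label{secRel}

\paradot{Admissibility}
It is classical that a Bayes rule with infinite Bayes risk can be inadmissible
\cite{Ber85}. The two-envelope paradox \cite{Bro95} is a familiar case. In
Theorem \ref{thTail}$(iii)$ each environment is paid by the next, as the
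generations are in Samuelson's model \cite{Sam58}. Theorems \ref{thMix} and
\ref{thTail} give exact conditions under which such effects occur in
prediction with bounded loss. Ryabko \cite{Rya20} studies whether mixtures can
match the best predictor for a given class, and Polson and Zantedeschi
\cite{PZ26} compare admissibility with criteria based on time averages. We are
not aware of earlier work on Pareto optimality of the undiscounted totals.

\paradot{Martingale tools}
Mixability is due to Vovk \cite{Vov98}, and (\ref{eqCen}) is the central
condition of van Erven et al.\ \cite{Erv15}. The square root in Theorem
\ref{thTail} has the same origin as the square root in optional stopping
theorems \cite{BG70,AGY80}. Here the code length of the environment takes the
place of the stopping time.

\paradot{Choice of the universal machine}
M\"uller \cite{Mue10} showed that an attempt to remove the machine dependence
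by means of a stationary distribution fails. Leike and Hutter \cite{LH15}
showed that, for discounted reinforcement learning in the class of all
computable environments, every policy is Pareto-optimal. The criterion then
excludes no machine. Theorem \ref{thNo} shows that, for total logarithmic loss
in prediction, it excludes every machine.

\paradot{Mass outside the computable environments}
That a universal semimeasure gives positive mass to sequences that are random
for no computable measure goes back to Levin and V'yugin \cite{LV77}. See
\cite{HP19} for a modern account, and \cite{BHPS13} for the measure obtained
by trimming a semimeasure. Conditioning that mass away would already improve
on $\hat\xi$ for logarithmic loss, but would give no control over the
computability of the rival. The successive searches on separate tracks in
Lemma \ref{lemKap} follow Rumyantsev and Shen \cite{RS13}. The cancellation by
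$z_*$ and the split by parity are, to our knowledge, new. They are what makes
the rival a universal prior again.

\subsection{Outlook}\label{secOut}

\paradot{Randomized rivals}
Our predictors are deterministic, as are the predictors $\Lambda_\rho$
compared in \cite[Def.5]{Hut03}. The negative results remain true if rivals
may randomize. The proof of Theorem \ref{thFin}, however, needs a smallest
positive stake. We do not know whether a randomized predictor can dominate
$\Theta_\xi$ on the computable sequences.

\paradot{Other losses}
We do not know whether the rival in Theorem \ref{thNo}$(ii)$ can be taken to
be a normalized universal mixture. Nor do we have a characterization, like
Theorem \ref{thMix}, of all losses for which Solomonoff's predictor is
Pareto-optimal.

\section{Summary}\label{secSum}

We asked whether Bayesian predictors remain Pareto-optimal when the loss is
summed over the whole infinite sequence. For countable mixtures of measures
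and bounded loss, this is guaranteed exactly if the loss is mixable. For the
number of errors in deterministic environments, it is guaranteed exactly if
the weights satisfy $\liminf\sqrt m\,T(m)=0$. Solomonoff's predictor is
Pareto-optimal for every loss with finitely many actions, because a rival can
be driven into debt faster than it can repay. For logarithmic and square loss
it is beaten in every computable environment, because part of its mass serves
none of them. For logarithmic loss some of this mass can be recovered by
exchanging two programs, so every universal machine is strictly outperformed
by another.

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{BHPS13}\small

\bibitem[AGY80]{AGY80}
J.~Az\'ema, R.~F. Gundy, and M.~Yor.
Sur l'int\'egrabilit\'e uniforme des martingales continues.
{\em S\'eminaire de Probabilit\'es XIV}, 53--61, 1980.

\bibitem[Ber85]{Ber85}
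J.~O. Berger.
{\em Statistical Decision Theory and Bayesian Analysis}.
Springer, 2nd edition, 1985.

\bibitem[BG70]{BG70}
D.~L. Burkholder and R.~F. Gundy.
Extrapolation and interpolation of quasi-linear operators on martingales.
{\em Acta Mathematica}, 124:249--304, 1970.

\bibitem[BHPS13]{BHPS13}
L.~Bienvenu, R.~H\"olzl, C.~P. Porter, and P.~Shafer.
Randomness and semi-measures. arXiv:1310.5133, 2013.

\bibitem[Bro95]{Bro95}
J.~Broome. The two-envelope paradox. {\em Analysis}, 55:6--11, 1995.

\bibitem[EGM15]{Erv15}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson.
Fast rates in statistical and online learning.
{\em Journal of Machine Learning Research}, 16:1793--1861, 2015.

\bibitem[HP19]{HP19}
R.~H\"olzl and C.~P. Porter.
Degrees of randomized computability. arXiv:1907.07815, 2019.

\bibitem[Hut03]{Hut03}
M.~Hutter.
Optimality of universal Bayesian sequence prediction for general loss and
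alphabet. {\em Journal of Machine Learning Research}, 4:971--1000, 2003.
Numbering as in arXiv:cs/0311014.

\bibitem[LH15]{LH15}
J.~Leike and M.~Hutter.
Bad universal priors and notions of optimality.
{\em Conference on Learning Theory}, 2015. arXiv:1510.04931.

\bibitem[LV77]{LV77}
L.~A. Levin and V.~V. V'yugin.
Invariant properties of informational bulks.
{\em Mathematical Foundations of Computer Science}, 359--364, 1977.

\bibitem[LV08]{LV08}
M.~Li and P.~M.~B. Vit\'anyi.
{\em An Introduction to Kolmogorov Complexity and its Applications}.
Springer, 3rd edition, 2008.

\bibitem[M\"ul10]{Mue10}
M.~M\"uller. Stationary algorithmic probability.
{\em Theoretical Computer Science}, 411:113--130, 2010.

\bibitem[PZ26]{PZ26}
N.~G. Polson and D.~Zantedeschi.
Bayes with no shame: Admissibility geometries of predictive inference.
arXiv:2603.05335, 2026.

\bibitem[Roc70]{Roc70}
R.~T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

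\bibitem[RS13]{RS13}
A.~Rumyantsev and A.~Shen.
Probabilistic constructions of computable objects and a computable version of
Lov\'asz local lemma. arXiv:1305.1535, 2013.

\bibitem[Rya20]{Rya20}
D.~Ryabko.
{\em Universal Time-Series Forecasting with Mixture Predictors}.
arXiv:2010.00297, 2020.

\bibitem[Sam58]{Sam58}
P.~A. Samuelson.
An exact consumption-loan model of interest with or without the social
contrivance of money. {\em Journal of Political Economy}, 66:467--482, 1958.

\bibitem[Sol78]{Sol78}
R.~J. Solomonoff.
Complexity-based induction systems: Comparisons and convergence theorems.
{\em IEEE Transactions on Information Theory}, 24:422--432, 1978.

\bibitem[Vov98]{Vov98}
V.~Vovk. A game of prediction with expert advice.
{\em Journal of Computer and System Sciences}, 56:153--173, 1998.

\bibitem[WSH11]{WSH11}
I.~Wood, P.~Sunehag, and M.~Hutter.
(Non-)equivalence of universal priors. arXiv:1111.3854, 2011.

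\bibitem[ZL70]{ZL70}
A.~K. Zvonkin and L.~A. Levin.
The complexity of finite objects and the development of the concepts of
information and randomness by means of the theory of algorithms.
{\em Russian Mathematical Surveys}, 25(6):83--124, 1970.

\end{thebibliography}
\end{document}
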